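\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Sharp A Priori Horizons Under Drift Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability probabilities of a decisive Markov chain can be approximated by
exploring the chain up to a finite horizon. Under a geometric drift towards
a finite set, Faure, Finkel and Ye gave an \emph{a priori} horizon in
$O(\log(1/\eps)+\log w(x))$, where $\eps$ is the precision and $w(x)$ is the
weight of the initial state. Under the same hypothesis, we give a
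closed-form horizon that exceeds the \emph{least} sufficient horizon by at
most a constant, depending on $x$ but not on $\eps$. This holds at every
state whose unresolved mass decays at a rate strictly slower than the drift
rate, and this restriction cannot be removed. Given the drift, the horizon
is computable for computable chains in which certain constrained
reachability questions are decidable. This covers probabilistic lossy
channel systems (pLCS) with regular targets. Their drift rate can be chosen
freely, and every small enough choice gives the above optimality at all
configurations whose least horizon is unbounded. We also weaken the earlier
assumptions in three ways. We characterize the classes of computable chains
with given geometric drift that have computable horizons. We give horizons
for sublinear drifts that are concave or non-increasing. Finally, we show
that $\nu$-pLCS with uniformly drawn messages have logarithmic horizons for
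upward-closed targets, whatever the law of the burst size.
\end{abstract}

\section{Introduction}

\paragraph*{General context.}
A run of a Markov chain is resolved with respect to a target once it has
entered the target or a state that cannot reach it. The chain is
decisive~\cite{ABM} when almost all runs get resolved. Enumerating paths up
to a large enough horizon then approximates the reachability probability,
with an error bounded by the unresolved mass. This method was developed for
probabilistic lossy channel systems (pLCS)~\cite{IN,ABM}, and has been
extended to effective probabilistic well-structured transition systems
(pWSTS)~\cite{FFFY}. The number of paths can be exponential in the horizon,
so a horizon that is twice too large may square the amount of work.

\paragraph*{A priori horizons.}
Building on eagerness~\cite{ABMS}, Faure, Finkel and Ye~\cite{FFY} look for
horizons given by a formula, fixed once for each target. Their Theorem~4
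assumes a weight function $w\ge1$ such that
\begin{equation}\label{eq:ffy}
 \Exp_x[w(X_1)]\le\lambda_0w(x)+b,\qquad
 \{x: w(x)\le 2b/(1-\lambda_0)\}\text{ is finite and non-empty},
\end{equation}
with $\lambda_0\in(0,1)$ and $b\ge1$. It provides a horizon in
$O(\log(1/\eps)+\log w(x))$, which is computable for effective pWSTS. Both
logarithms carry the same target-dependent coefficient, and no matching
lower bound is given. The theorem applies to pLCS, and to $\nu$-pLCS, whose
emissions are random bursts of finite mean size. The authors ask for larger
effective classes of chains and for horizons beyond geometric decay.

\paragraph*{Decay rates and drift.}
Exponential decay parameters of countable chains go back to
Vere-Jones~\cite{VJ}. In reducible chains, a polynomial factor accompanies
the exponential one. For finite matrices it is described by Rothblum's index
theorem~\cite{Roth}. Champagnat and Villemonais~\cite{CV} obtain such
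asymptotics on infinite state spaces, in particular under Lyapunov and
aperiodicity assumptions. We therefore do not claim that the order of decay
$n^{J-1}\sigma^n$ appearing below is new. Our contribution is an explicit
and computable bound that holds for all times and states and attains this
order. For convergence to equilibrium, explicit rates~\cite{Bax} and
approximations of the exact rate~\cite{HL} are known. Subgeometric drift
conditions are studied in~\cite{AIM,DFMS}.

\paragraph*{Our approach.}
To come within a constant of the least horizon, a formula must reflect both
$\sigma$ and $J$. But $J$ depends on equalities between real numbers, and is
not computable (Remark~\ref{rem:J}). We avoid computing it. We cut each run
at its last visits to the states of the finite drift set, as in loop
erasure~\cite{LL}. This gives finitely many loop rates, and a bound that is
continuous in these rates. The bound has the right polynomial factor whether
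or not some rates coincide.

\paragraph*{Contributions.}
Write $\lambda$ for the rate of the drift outside the finite set. Under
\eqref{eq:ffy} one may take $\lambda=(1+\lambda_0)/2$.
\begin{itemize}
\item \emph{Optimal horizons.} Under \eqref{eq:ffy},
Theorem~\ref{thm:main} gives a closed-form horizon
\[
 \frac{\log w(x)}{\log(1/\lambda_0)}
 +\frac{\log(1/\eps)+(J(x)-1)\log\log(1/\eps)}{\log(1/\sigma(x))}+O(1),
\]
where $\sigma(x)$ is the larger of $\lambda$ and the true decay rate from
$x$. If $\sigma(x)>\lambda$, it exceeds the least horizon by at most a
constant depending on $x$. Neither this condition nor the first coefficient
can be improved in general.
\item \emph{Computability.} Given the drift, this horizon is computable for
computable chains with decidable constrained reachability to the drift set
(Proposition~\ref{prop:comp}). For all effective pWSTS with upward-closed
targets we compute a variant with rate $\max_x\sigma(x)$. For pLCS with
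regular targets the horizon itself is computable, for any rational $\lambda$
(Theorem~\ref{thm:plcs}).
\item \emph{The two questions of~\cite{FFY}.} Theorem~\ref{thm:class}
characterizes the classes of computable chains, with given geometric drift
and decidable target, that have computable horizons. Theorem~\ref{thm:sub}
gives horizons for sublinear drifts that are concave or non-increasing,
which include polynomial decay.
\item \emph{Arbitrary bursts.} For $\nu$-pLCS with uniformly drawn messages
and upward-closed targets, Theorem~\ref{thm:nu} removes the finite-mean
assumption.
\end{itemize}

\paragraph*{Roadmap.}
Section~\ref{sec:prel} fixes notation. Section~\ref{sec:itin} bounds the
unresolved mass from both sides. Section~\ref{sec:opt} derives the horizon,
computes it, and treats pLCS. Section~\ref{sec:beyond} weakens the
assumptions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

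\subsection{Markov chains and horizons}

Let $(X_n)$ be a Markov chain with kernel $P$ on a countable set $S$, and
write $Pf(x)=\Exp_x[f(X_1)]$. The operators $\Post$, $\Pred$ and $\Pred^*$
(successors, predecessors, and predecessors in any number of steps) refer to
transitions of positive probability. For $Y\subseteq S$, let
$\tau_Y=\inf\{n\ge0:X_n\in Y\}$ and $\tau_Y^+=\inf\{n\ge1:X_n\in Y\}$.

Fix a target $T\subseteq S$ and let $\widetilde T=S\setminus\Pred^*(T)$. Put
\[
 D=S\setminus(T\cup\widetilde T),\quad \tau=\tau_{T\cup\widetilde T},\quad
 q_n(x)=\Prob_x(\tau>n),\quad \rho(x)=\limsup_n q_n(x)^{1/n}.
\]
We call $q_n(x)$ the \emph{unresolved mass} and $\rho(x)$ its \emph{decay
rate}. For $\eps\in(0,1)$, the truncation set of~\cite{FFY} is
$n_T^*(\eps,x)=\{n:q_n(x)\le\eps\}$. Its elements are the \emph{horizons}.
For each horizon $n$, $\Prob_x(\tau_T\le n)$ is within $\eps$ of
$\Prob_x(\tau_T<\infty)$.

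We use two classical results. \emph{Pringsheim's theorem}~\cite[Thm.~IV.6]{FS}
says that a power series with non-negative coefficients and radius of
convergence $R\in(0,\infty)$ is singular at $R$. The \emph{renewal
theorem}~\cite[Ch.~XIII]{Fel} concerns a probability distribution
$(f_n)_{n\ge1}$ with finite mean $\mu$ and period $g=\gcd\{n:f_n>0\}$. It
says that the coefficients $u_n$ of $1/(1-\sum_nf_nz^n)$ satisfy
$u_{kg}\to g/\mu$.

\subsection{Drift conditions}

\begin{definition}[Drift]
Let $\phi\colon[1,\infty)\to(0,\infty)$. The chain has \emph{drift $\phi$}
if there are $w\colon S\to[1,\infty)$, a finite non-empty $A\subseteq S$ and
$b\ge1$ such that
\[ Pw\le w-\phi(w)+b\mathbf 1_A . \]
It has \emph{geometric drift of rate $\lambda\in(0,1)$} if
$\phi(v)=(1-\lambda)v$, that is, if $Pw\le\lambda w+b\mathbf 1_A$.
\end{definition}

Hypothesis \eqref{eq:ffy} gives a geometric drift of rate $(1+\lambda_0)/2$,
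with $A$ the finite set appearing there. Throughout, $d=|A|$, $A_0=A\cap D$,
and $Q$ is the restriction of $P$ to $D\times D$. The next two lemmas are
standard drift arguments~\cite{MT}.

\begin{lemma}\label{lem:exc}
Assume a geometric drift of rate $\lambda$, and let
$B=(\max_Aw+b/\lambda)/(1-\lambda)$. For all $x\in S$ and $a\in A$,
\[
 \Exp_x[\lambda^{-\tau_A}]\le w(x),\qquad
 \Exp_a[\lambda^{-\tau_A^+}]\le B,\qquad
 \sum_{m\ge0}\lambda^{-m}\Prob_a(\tau_A^+>m)\le B .
\]
\end{lemma}
\begin{proof}
The process $\lambda^{-n}w(X_n)$ stopped at $\tau_A$ is a supermartingale.
Since $w\ge1$, monotone convergence gives the first bound. Conditioning on
$X_1$ then gives $\Exp_a[\lambda^{-\tau_A^+}]\le Pw(a)/\lambda\le(1-\lambda)B$.
The last bound follows from $\sum_{m<k}\lambda^{-m}\le\lambda^{-k}/(1-\lambda)$.
\qed
\end{proof}

Every state can reach $T\cup\widetilde T$, and $A$ is finite. Hence there
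are an integer $\ell\ge1$ and a real $\delta>0$ such that
\begin{equation}\label{eq:ld}
 \Prob_a(\tau\le\ell)\ge\delta\quad\text{for all }a\in A .
\end{equation}

\begin{lemma}\label{lem:W}
Assume drift $\phi$ and \eqref{eq:ld}, and let $K=b\ell/\delta$. There is a
function $W$ on $D$ with $w\le W\le w+K$ and $QW\le W-\phi(w)$. For a
geometric drift of rate $\lambda$, this gives $QW\le\beta W$ with
$\beta=1-(1-\lambda)/(1+K)<1$.
\end{lemma}
\begin{proof}
Let $G(x)$ be the expected number of times $n<\tau$ with $X_n\in A$. Let
$s_1=\tau_A$, and let $s_{k+1}$ be the first time $n\ge s_k+\ell$ with
$X_n\in A$. Each visit to $A$ falls in an interval $[s_k,s_k+\ell)$. By the
strong Markov property, $\Prob_x(s_k<\tau)\le(1-\delta)^{k-1}$. Thus
$G\le\ell/\delta$. On $D$ we have $QG=G-\mathbf 1_A$, so $W=w+bG$ is
suitable. The last claim uses $W\le(1+K)w$. \qed
\end{proof}

\subsection{Effectiveness}

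We call a chain \emph{computable} if its states are finite objects with
decidable equality and, given $x$ and a rational $\eta>0$, one can compute a
finitely supported rational measure below $P(x,\cdot)$ of mass at least
$1-\eta$. The probability of any decidable property of $X_0,\dots,X_n$ is
then a computable real. Effective pWSTS~\cite{FFFY} are computable in this
sense, since successors can be enumerated and their probabilities
approximated. If their target is an upward-closed set given by a finite
basis, then $T$ and $D$ are decidable, by the backward coverability
algorithm. A geometric drift is \emph{given} if we have $A$, rationals
$\lambda$ and $b$, and an algorithm for a rational-valued $w$.

\section{Itineraries}\label{sec:itin}

In this section the chain has a geometric drift of rate $\lambda$. We assume
neither irreducibility nor aperiodicity.

\subsection{Loop rates}

For $x\in S$ and $a,a'\in A_0$, let
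\[
 e_m(x,a)=\Prob_x(\tau_A=m<\tau,\,X_m=a),\quad
 e^+_m(a,a')=\Prob_a(\tau_A^+=m<\tau,\,X_m=a').
\]
Write $a\Rightarrow a'$ if $e^+_m(a,a')>0$ for some $m$. For
$H\subseteq A_0$, let $Q_H$ be the restriction of $P$ to
$(D\setminus A)\cup H$.

\begin{definition}[Loop rate]
For $a\in H\subseteq A_0$, let
$r(a,H)=\max\big(\lambda,\ \sup_{n\ge1}Q_H^n(a,a)^{1/n}\big)$.
\end{definition}

By definition, $Q_H^n(a,a)\le r(a,H)^n$ for all $n\ge0$, with no prefactor.
Lemma~\ref{lem:W} gives $Q_H^n(a,a)W(a)\le\beta^nW(a)$, so $r(a,H)<1$.
Since $Q_H^{kn}(a,a)\ge Q_H^n(a,a)^k$, the supremum in the definition is also
a limit superior.

Let $M_H(z)$ be the matrix indexed by $H$ with entries
$\sum_me^+_m(a,a')z^m$. By Lemma~\ref{lem:exc}, these series converge for
$|z|\le1/\lambda$. Cutting a loop at its visits to $A$ gives an identity of
power series with non-negative coefficients:
\begin{equation}\label{eq:U}
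 U_{a,H}(z):=\sum_{n\ge0}Q_H^n(a,a)z^n=\sum_{k\ge0}\big(M_H(z)^k\big)_{aa}.
\end{equation}

\begin{lemma}\label{lem:renew}
If $r=r(a,H)>\lambda$, there are an integer $g\ge1$ and $c>0$ such that
$Q_H^{kg}(a,a)\ge c\,r^{kg}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The series $U=U_{a,H}$ has radius of convergence $1/r<1/\lambda$. As
$M_H(0)=0$, it equals $((I-M_H(z))^{-1})_{aa}$ near $0$. By Cramer's rule it
extends meromorphically to the disc $|z|<1/\lambda$. Let $f(z)=\sum_nf_nz^n$
be the series of first returns to $a$ under $Q_H$, so that $U=\sum_kf^k$.
Then $f=1-1/U$ extends meromorphically to the same disc.

For $0\le z<1/r$ we have $U(z)<\infty$, hence $f(z)<1$. So $1/r$ is not a
pole of $f$, and by Pringsheim's theorem the series $f$ converges beyond
$1/r$. Moreover $f(1/r)=1$. Otherwise $f(z)<1$ for some $z>1/r$, and $U$
would converge there.

Thus $(f_nr^{-n})$ is a probability distribution with finite mean. By the
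renewal theorem, $Q_H^n(a,a)r^{-n}$ has a positive limit along the multiples
of its period. Take for $g$ a large enough multiple of that period. \qed
\end{proof}

\subsection{Two-sided bounds}

Let $A(x)$ be the set of states of $A$ that $x$ can reach by a run, possibly
of length $0$, contained in $D$.

\begin{definition}[Itinerary and profile]
An \emph{itinerary} from $x$ is a sequence
$a_1\Rightarrow\dots\Rightarrow a_j$ of $j\ge1$ distinct states of $A_0$,
with $a_1\in A(x)$. Its \emph{profile} is $\rr=(r_1,\dots,r_j)$, where
\[ r_i=r(a_i,H_i),\qquad H_i=A_0\setminus\{a_1,\dots,a_{i-1}\}. \]
The set $\R(x)$ consists of these profiles and of the one-entry profile
$(\lambda)$. We write $\sigma(x)$ for the largest entry occurring in
$\R(x)$, and $J(x)$ for the largest number of occurrences of $\sigma(x)$ in
one profile of $\R(x)$.
\end{definition}

There are finitely many profiles, each of length at most $d$, and $\R(x)$
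depends only on $A(x)$. If $x$ reaches $x'$ inside $D$, then
$\R(x')\subseteq\R(x)$. For a profile $\rr$ and a real $y\ge1$, put
\[
 \bar r=\max_ir_i,\qquad
 \Pi_\rr(y)=\frac1y\prod_{i=1}^j\frac1{\max(1/y,\ 1-r_i/\bar r)} .
\]
Each entry equal to $\bar r$ contributes a factor $y$. Hence $\Pi_\rr$ is
non-decreasing and $1\le\Pi_\rr(y)\le y^{d-1}$. If $\bar r$ occurs $k$ times
in $\rr$, then $\Pi_\rr(y)$ is a constant multiple of $y^{k-1}$ for all
large $y$.

\begin{proposition}\label{prop:two}
Let $C=(d+1)B^d$ and $x\in S$.
\begin{enumerate}
\item For all $n\ge0$,
$\ q_n(x)\le C\,w(x)\max_{\rr\in\R(x)}\bar r^{\,n}\,\Pi_\rr(n+1)$.
\item If $\sigma(x)>\lambda$, there is $c_x>0$ such that
$q_n(x)\ge c_x(n+1)^{J(x)-1}\sigma(x)^n$ for all $n\ge0$.
\end{enumerate}
In particular, $\sigma(x)=\max(\lambda,\rho(x))$.
\end{proposition}
\begin{proof}
Consider a run of length $n$ from $x$ that stays in $D$ and meets $A$. Let
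$a_1$ be the first state of $A$ on it. Given $a_i$, let $a_{i+1}$ be the
first state of $A$ after the \emph{last} visit to $a_i$, if there is one.
This produces an itinerary $a_1,\dots,a_j$. It cuts the run into an initial
segment, a loop of $Q_{H_i}$ at each $a_i$, an excursion from each $a_i$ to
$a_{i+1}$, and a final segment that does not return to $A$. Conversely, any
such pieces concatenate into a run with exactly this decomposition, because
no piece after the $i$-th loop returns to $a_i$. The runs with a given
itinerary therefore have total probability
\begin{equation}\label{eq:dec}
 \sum e_{m_0}(x,a_1)\prod_{i=1}^jQ_{H_i}^{l_i}(a_i,a_i)
 \prod_{i=1}^{j-1}e^+_{m_i}(a_i,a_{i+1})\
 \Prob_{a_j}\big(\min(\tau_A^+,\tau)>m_j\big),
\end{equation}
the sum being over $m_0+\dots+m_j+l_1+\dots+l_j=n$.

(1) Fix $m_0,\dots,m_j$ with sum $m\le n$, and an index $i_0$ with
$r_{i_0}=\bar r$. The length $l_{i_0}$ is determined by the others, and
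$\bar r\ge\lambda$. The loops thus contribute at most
\[
 \sum_{l_1+\dots+l_j=n-m}\ \prod_ir_i^{l_i}
 \le\bar r^{\,n-m}\prod_{i\ne i_0}\sum_{l=0}^n(r_i/\bar r)^l
 \le\lambda^{-m}\,\bar r^{\,n}\,\Pi_\rr(n+1).
\]
Let $\Phi$ be the maximum in the statement, and bound the right-hand side by
$\lambda^{-m}\Phi$. Attach the factor $\lambda^{-m_i}$ to the piece of length
$m_i$, and sum over the $m_i$ and over all itineraries of length $j$. By
Lemma~\ref{lem:exc}, the result is at most $w(x)B^j\Phi$. The runs that avoid
$A$ have probability at most $w(x)\lambda^n\le w(x)\Phi$. Since $j\le d$ and
$B\ge1$, the bound follows.

(2) Write $\sigma=\sigma(x)$ and $J=J(x)$, and take an itinerary from $x$
whose profile contains $\sigma$ exactly $J$ times. Let $g$ be a common
multiple of the integers that Lemma~\ref{lem:renew} provides for these $J$
entries. We use \eqref{eq:dec} for runs starting in $a_1$. Set $m_0=m_j=0$,
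fix the other $m_i$ so that $e^+_{m_i}(a_i,a_{i+1})>0$, and let $m$ be their
sum. Keep the terms in which $l_i=0$ whenever $r_i<\sigma$, and the other
$l_i$ are multiples of $g$. For some $c>0$ and all $k\ge0$, this gives
\[ q_{m+kg}(a_1)\ge c\binom{k+J-1}{J-1}\sigma^{kg}. \]
Choose $m'$ with $Q^{m'}(x,a_1)>0$, and let $k=\lceil n/g\rceil$. Then
$q_n(x)\ge q_{m'+m+kg}(x)\ge Q^{m'}(x,a_1)\,q_{m+kg}(a_1)$, which proves (2).

Finally, (1) gives $\rho(x)\le\sigma(x)$, and (2) gives equality when
$\sigma(x)>\lambda$. \qed
\end{proof}

\section{Optimal \emph{a priori} horizons}\label{sec:opt}

\subsection{The horizon function}

A \emph{burn-in} is a function $\kappa\colon S\to[0,\infty)$ with a constant
$\Gamma\ge1$ such that $\Exp_x[w(X_n)]\le\Gamma$ whenever $n\ge\kappa(x)$. If
$Pw\le\lambda_0w+b$, then $\Exp_x[w(X_n)]\le\lambda_0^nw(x)+b/(1-\lambda_0)$.
We may then take
\begin{equation}\label{eq:burn}
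 \kappa(x)=\frac{\log w(x)}{\log(1/\lambda_0)},\qquad
 \Gamma=1+\frac b{1-\lambda_0}.
\end{equation}
This applies under \eqref{eq:ffy}, and under any geometric drift with
$\lambda_0=\lambda$. It does not involve the target.

For $\eps\in(0,1)$ and a profile $\rr$, put
\[
 t=\log\frac{C\Gamma}{\eps},\qquad \gamma_\rr=\log\frac1{\bar r},\qquad
 y_\rr=\frac{2t}{\gamma_\rr}+\frac{d^2}{\gamma_\rr^2}+2,
\]
and define
\begin{equation}\label{eq:V}
 V(\eps,x)=\kappa(x)+1+\max_{\rr\in\R(x)}
 \frac{t+\log\Pi_\rr(y_\rr)}{\gamma_\rr}.
\end{equation}
Let $\N_T(\eps,x)$ be any integer between $V(\eps,x)$ and $V(\eps,x)+2$. The
slack allows rounding from a rational approximation.

\begin{theorem}\label{thm:main}
Let $(S,P)$ have a geometric drift of rate $\lambda$ and a burn-in $\kappa$,
and let $T\subseteq S$.
\begin{enumerate}
\item Given $\kappa(x)$ and $A(x)$, evaluating $V(\eps,x)$ takes a number of
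operations $+,-,\times,/,\log,\max$ that is bounded independently of $\eps$
and $x$.
\item $\N_T(\eps,x)\in n_T^*(\eps,x)$ for all $\eps$ and $x$.
\item Uniformly in $x\in S$ and $\eps\le1/e$,
\[
 \N_T(\eps,x)=\kappa(x)+
 \frac{\log(1/\eps)+(J(x)-1)\log\log(1/\eps)}{\log(1/\sigma(x))}+O(1).
\]
\item For every $x$ with $\rho(x)>\lambda$,
\[ \sup_{0<\eps<1}\big(\N_T(\eps,x)-\min n_T^*(\eps,x)\big)<\infty . \]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The profiles form a fixed finite list.

(2) Let $n_0=\lceil\kappa(x)\rceil$ and $n=\N_T(\eps,x)-n_0$. On the event
$\tau>n_0$ we have $\R(X_{n_0})\subseteq\R(x)$. The Markov property and
Proposition~\ref{prop:two} give
\[
 q_{n_0+n}(x)=\Exp_x\big[\mathbf 1_{\tau>n_0}\,q_n(X_{n_0})\big]
 \le C\Gamma\max_{\rr\in\R(x)}\bar r^{\,n}\,\Pi_\rr(n+1).
\]
Fix $\rr\in\R(x)$ and drop it from the notation. It suffices to show that
$\gamma n-\log\Pi(n+1)\ge t$. By \eqref{eq:V}, $\gamma n\ge t+\log\Pi(y)$.
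As $\Pi$ is non-decreasing, this settles the case $n+1\le y$. If $n+1>y$, we
use
\[
 \log\Pi(n+1)\le d\log(n+1)\le d\sqrt{n+1}
 \le\frac{\gamma(n+1)}2+\frac{d^2}{2\gamma},
\]
which gives $\gamma n-\log\Pi(n+1)\ge\gamma y/2-\gamma-d^2/(2\gamma)=t$.

(3) If $\bar r$ occurs $k$ times in $\rr$, the term of $\rr$ in \eqref{eq:V}
equals
\[ \frac{\log(1/\eps)+(k-1)\log\log(1/\eps)}{\gamma_\rr}+O(1) \]
for $\eps\le1/e$. Up to $O(1)$, the largest term is the one with the
lexicographically largest pair $(\bar r,k)$, which is $(\sigma(x),J(x))$.
The error is uniform because there are finitely many profiles.

(4) Here $\sigma(x)>\lambda$. Let $\eps\le1/e$ and $n\in n_T^*(\eps,x)$. By
Proposition~\ref{prop:two},
\[ n\log(1/\sigma(x))\ge\log(1/\eps)+(J(x)-1)\log(n+1)+\log c_x . \]
Dropping the middle term shows that $\log(n+1)\ge\log\log(1/\eps)-O(1)$, with
a constant depending on $x$. We insert this in the same inequality and
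compare with (3), which gives $n\ge\N_T(\eps,x)-O(1)$. For $\eps>1/e$, the
value $\N_T(\eps,x)$ is itself bounded. \qed
\end{proof}

\begin{remark}
The proof of \cite[Theorem~4]{FFY} uses the rate $\sqrt{\beta'}$ for both
logarithms, where $\beta'\ge\lambda^{1/4}$ bounds the decay rates from the
states of $A$. In particular $\beta'\ge\sigma(x)$ for all $x$. On every
instance, Theorem~\ref{thm:main} therefore divides the coefficient of
$\log(1/\eps)$ by at least $2$ and that of $\log w(x)$ by at least $8$. The
latter also becomes independent of the target.
\end{remark}

\begin{example}[The limits of Theorem~\ref{thm:main}]
Let $S=\Nat\cup\{x\}$ and $T=A=\{0\}$. The state $0$ is absorbing and each
$k\ge1$ moves to $k-1$. The state $x$ moves to $k\in\{1,2,4,8,\dots\}$ with
probability proportional to $\lambda^k/k$. Setting $w(k)=\lambda^{-k}$ and
$w(x)=Pw(x)/\lambda<\infty$ gives a geometric drift of rate $\lambda$.

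The least horizon from $k$ is $k=\log w(k)/\log(1/\lambda)$, so the
coefficient in \eqref{eq:burn} cannot be lowered. From $x$ we have
$\rho(x)=\lambda$, and the least horizon runs through the values $2^i+1$ as
$\eps$ decreases. Its jumps are unbounded, so no continuous function of
$\eps$ stays within bounded distance of it. Hence the condition
$\rho(x)>\lambda$ cannot be relaxed to $\rho(x)\ge\lambda$, for any
continuous formula.
\end{example}

\subsection{Computing the horizon function}

For $H\subseteq A_0$, let $s(H)$ be the largest of the $r(a,H)$ with
$a\in H$, and let $s(\emptyset)=\lambda$. Put
$\sigma_*=s(A_0)=\max_x\sigma(x)$.

\begin{lemma}\label{lem:comp}
If the chain is computable, $D$ is decidable and a geometric drift is given,
then each $s(H)$ is a computable real.
\end{lemma}
\begin{proof}
By definition, $s(H)$ is the supremum of a computable sequence of reals. It
remains to approach it from above. For a rational $s>\lambda$, the entries of
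$M=M_H(1/s)$ are computable, because by Lemma~\ref{lem:exc} the terms of
degree greater than $m$ contribute at most $B(\lambda/s)^m$. We can
therefore semi-decide whether some power of $M$ has all its row sums below
$1$.

If the test succeeds, then $\sum_kM^k$ converges. By \eqref{eq:U}, all the
$U_{a,H}(1/s)$ are finite, so $s\ge s(H)$. Conversely, let $s>s(H)$. By
\eqref{eq:U}, the diagonal entries of $\sum_kM^k$ are finite. Every path in
the finite set $H$ is a simple path with one loop inserted at each vertex, so
all entries are finite. Thus $M^k\to0$ and the test succeeds. The rationals
that pass the test can be enumerated, and their infimum is $s(H)$. \qed
\end{proof}

\begin{proposition}\label{prop:comp}
Assume that the chain is computable, that $D$ is decidable, and that a
geometric drift and a computable burn-in are given.
\begin{enumerate}
\item If the relations $a\Rightarrow a'$ and $a\in A(x)$ are decidable, then
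all constants in \eqref{eq:V} are computable reals, and a function $\N_T$ as
in Theorem~\ref{thm:main} is computable.
\item Without this assumption, one can compute a horizon function of the
form \eqref{eq:V} that depends on $x$ only through $\kappa(x)$ and equals
\[
 \kappa(x)+\frac{\log(1/\eps)+(d-1)\log\log(1/\eps)}{\log(1/\sigma_*)}+O(1)
\]
for $\eps\le1/e$. If $\sigma_*>\lambda$, no smaller coefficient of
$\log(1/\eps)$ is valid for all $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The itineraries can be listed. Let $a\in H$, and let $H'$ be the
strongly connected component of $a$ in the graph $(H,\Rightarrow)$. A loop of
$Q_H$ at $a$ meets $A$ only in $H'$, so $r(a,H)=r(a,H')$. For $a',a''\in H'$
there are $k$ and $c>0$ such that $Q_{H'}^{n+k}(a',a')\ge c\,Q_{H'}^n(a'',a'')$
for all $n$. All states of $H'$ thus have the same loop rate, and
$r(a,H)=s(H')$. This number is computable by Lemma~\ref{lem:comp}. All
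denominators in \eqref{eq:V} are positive, so $V(\eps,x)$ is a computable
real for rational $\eps$, and an integer in $[V,V+2]$ can be found.

(2) Replace $\R(x)$ in \eqref{eq:V} by the single profile
$(\sigma_*,\dots,\sigma_*)$ of length $d$. Every profile satisfies
$\bar r^{\,n}\Pi_\rr(n+1)\le\sigma_*^n(n+1)^{d-1}$, so the proofs of items 2
and 3 of Theorem~\ref{thm:main} apply. The last claim follows from items 3
and 4 at a state with $\sigma(x)=\sigma_*$. \qed
\end{proof}

Item 2 covers effective pWSTS under exactly the hypotheses of
\cite[Proposition~13]{FFY}. We count operations on real numbers, and make no
claim about the cost of approximating the constants.

\begin{remark}\label{rem:J}
The integer $J(x)$ is not computable, even in the setting of item 1. Given a
Turing machine, let $\eta=2^{-k-2}$ if it halts after exactly $k$ steps, and
$\eta=0$ if it does not halt. Let $a_1$ loop with probability $1/2$ and
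otherwise move to $a_2$. Let $a_2$ loop with probability $1/2-\eta$ and
otherwise move to an absorbing target. This chain is computable, its graph
is known, and we may take $A=S$, $w=b=1$ and $\lambda=1/8$. Yet $J(a_1)=2$ if
and only if the machine does not halt.
\end{remark}

\subsection{pLCS}

A pLCS has finitely many control states, FIFO channels over a finite
alphabet $\Sigma$, and rules with positive integer weights. A rule sends one
letter, receives one letter, or is internal. We use the semantics
of~\cite{FFY}. In one step, each message is first lost independently with
rational probability $p\in(0,1)$. An enabled rule is then drawn with
probability proportional to its weight. Each control state has a sending or
internal rule. We write $\theta=1-p$, and $|x|$ for the number of messages in
a configuration $x$.

Let $x\sqsubseteq y$ if the control states agree and each channel of $x$ is a
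subword of the same channel of $y$. This is a well-quasi-order by Higman's
lemma. Since losses come first,
\begin{equation}\label{eq:post}
 x\sqsubseteq y\quad\text{implies}\quad\Post(x)\subseteq\Post(y).
\end{equation}
A set of configurations is \emph{regular} if it is a finite union of sets
given by a control state and one regular language per channel. Upward-closed
sets and finite sets are regular.

\begin{theorem}\label{thm:plcs}
Consider a pLCS and a regular target $T$.
\begin{enumerate}
\item For every rational $\lambda\in(0,1)$, one can compute a function $\N_T$
as in Theorem~\ref{thm:main}, with $\kappa(x)=\log(|x|+1)/\log(1/\theta)$.
The set $A(x)$ is obtained by testing membership of $x$ in finitely many
regular sets.
\item Let $I$ be the set of configurations whose least horizon is unbounded
as $\eps\to0$. For every small enough $\lambda$, the difference
$\N_T(\eps,x)-\min n_T^*(\eps,x)$ is bounded in $\eps$ for every $x\in I$.
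Given one $x\in I$, a value of $\lambda$ suitable for this $x$ can be
computed.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $w(x)=2^{|x|}$. A step adds at most one message, so
$Pw(x)\le2(1+\theta)^{|x|}$. This gives a geometric drift of rate $\lambda$,
with the finite set $A=\{x:2((1+\theta)/2)^{|x|}>\lambda\}$ and
$b=2\max_Aw$.

Give an independent geometric lifetime to each initial message, and to the
message that each step may send. Then $|X_n|$ is at most the number of
lifetimes that have started and not expired at time $n$. Hence
\[
 \Exp_x[w(X_n)]\le(1+\theta^n)^{|x|}\prod_{k\ge0}(1+\theta^k)
 \le\exp(|x|\theta^n+1/p),
\]
and $\kappa$ is a burn-in with $\Gamma=e^{1+1/p}$.

Constrained reachability is computed as in~\cite{BBS}. Regular sets are
effectively closed under Boolean operations and under $\Pred$. For regular
sets $Y$ and $E$, put $Y_0=Y$ and $Y_{i+1}=Y\cup(E\cap\Pred(Y_i))$. The sets
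$\Pred(Y_i)$ increase and are upward-closed by \eqref{eq:post}, so the
sequence stabilizes at a computable regular set $Y_\infty$. Taking $Y=T$ and
$E=S$ gives $\Pred^*(T)$, hence $D$. For $a\in A_0$, taking $Y=\{a\}$ and
$E=D$ gives $\{x:a\in A(x)\}$. With $Y=\{a\}$ and $E=D\setminus A$, a state
$a'\in A_0$ satisfies $a'\Rightarrow a$ if and only if
$a'\in\Pred(Y_\infty)$. Proposition~\ref{prop:comp}(1) now applies.

(2) A configuration $x$ lies in $I$ if and only if $q_n(x)>0$ for all $n$.
Branching is finite, so K\"onig's lemma then gives an infinite run
$x_0x_1\cdots$ from $x$ inside $D$. Take $i<j$ with $x_i\sqsubseteq x_j$. By
\eqref{eq:post}, $x_{i+1}\cdots x_jx_{i+1}$ is a cycle in $D$. If it has
probability $\pi$, then $\rho(x)\ge\pi>0$. Such a cycle can be found by
search, and any rational $\lambda<\pi$ is suitable for $x$.

If $x\sqsubseteq y$ both lie in $I$, then \eqref{eq:post} and finite
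branching give $P(y,\cdot)\ge cP(x,\cdot)$ for some $c>0$. Hence
$\rho(y)\ge\rho(x)$. As $I$ has finitely many minimal elements,
$\inf_I\rho>0$. Theorem~\ref{thm:main}(4) applies to all of $I$ as soon as
$\lambda<\inf_I\rho$. \qed
\end{proof}

The coefficient of $\log(|x|+1)$ cannot be lowered. Indeed,
\cite[Example~1]{FFY} exhibits a pLCS with configurations $x_L$ of size $L+1$
such that $\Prob_{x_L}(\tau\le n)\le(1-\theta^n)^L$. For $\eps\le1/2$, any
horizon from $x_L$ is then at least $\log L/\log(1/\theta)$.

\section{Beyond pWSTS and geometric drift}\label{sec:beyond}

\subsection{Classes with computable horizons}

If one only asks for logarithmic horizons, decidability of $D$ is more than
is needed. Call $Z\subseteq A\cap\widetilde T$ an \emph{exit set} if every
state of $A$ can reach $T\cup Z$. The set $A\cap\widetilde T$ is always an
exit set.

\begin{theorem}\label{thm:class}
Consider a class of instances, each consisting of a computable chain, a
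decidable target and a given geometric drift. The following are equivalent.
\begin{enumerate}
\item An exit set can be computed from the instance.
\item Rationals $K\ge0$ and $\beta\in(0,1)$ such that
$q_n(x)\le(w(x)+K)\beta^n$ for all $n$ and $x$ can be computed from the
instance.
\item Some element of $n_T^*(\eps,x)$ can be computed from the instance, a
rational $\eps$, and $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$. Let $Z$ be an exit set. We search for $\ell\ge1$ and a
rational $\delta>0$ with $\Prob_a(\tau_{T\cup Z}\le\ell)>\delta$ for all
$a\in A$. The search ends, and \eqref{eq:ld} holds since
$\tau\le\tau_{T\cup Z}$. On $D$, Lemma~\ref{lem:W} gives
$q_n\le Q^nW\le(w+K)\beta^n$.

$(2)\Rightarrow(3)$. Take $n$ with $(w(x)+K)\beta^n\le\eps$.

$(3)\Rightarrow(1)$. Compute $N$ with $q_N(a)\le1/4$ for all $a\in A$. By
Lemma~\ref{lem:exc}, $A$ is visited infinitely often almost surely. So we can
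find $N'$ such that, from each $a\in A$, the chain visits $A$ during
$[N,N']$ with probability greater than $3/4$. The chain never leaves
$\widetilde T$. From each $a\in A$ it therefore hits
$T\cup(A\cap\widetilde T)$ by time $N'$ with probability at least $1/2$.
Consequently $T$, or some single state of $A\cap\widetilde T$, is hit by time
$N'$ with probability at least $\eta=1/(2d+2)$.

Form a graph whose vertices are the states of $A$ and one sink vertex for
$T$. For each $a\in A$ and each vertex, approximate from below, within
$\eta/2$, the probability of hitting that vertex from $a$ by time $N'$. Draw
an edge when the approximation is positive. Let $Z$ be the union of the
bottom strongly connected components other than the sink. Edges witness
reachability, so every state of $A$ can reach $T\cup Z$. A state $a\in Z$ has
no edge to the sink, so it has an edge to some $a'\in A\cap\widetilde T$.
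This $a'$ lies in the same component and can thus reach $a$. Hence
$a\in\widetilde T$, and $Z$ is an exit set. \qed
\end{proof}

Item 2 yields an \emph{a priori} horizon in $O(\log(1/\eps)+\log w(x))$, as
in~\cite{FFY}. Item 1 may hold when $\Pred^*(T)$ is undecidable. For
instance, let a universal Turing machine crash into an absorbing state $z$
with probability $1/2$ at each step, and let $T$ be its halting
configurations. Take $w(z)=1$, $w=4$ elsewhere, $\lambda=3/4$ and $b=1$. Then
$A=\{z\}$ is an exit set.

\subsection{Sublinear drift}

Let $\phi$ be concave or non-increasing, with $0<\phi(v)<v$ and
$\phi(v)/v\to0$. Put $\psi(v)=v-\phi(v)$. Define $h(v)=0$ for $v\le1$ and
$h(v)=1+h(\psi(v))$ for $v>1$. A positive concave function on $[1,\infty)$ is
non-decreasing, so in both cases $\phi$ is monotone and $h$ is finite.

For concave $\phi$ and irreducible aperiodic chains, bounds of the same
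order on hitting times are due to Douc, Fort, Moulines and
Soulier~\cite[Eq.~(2.6)]{DFMS}. Power-type drifts, including decreasing
ones, are treated in~\cite{AIM}. In the following form, the target enters
only through two additive constants.

\begin{theorem}\label{thm:sub}
Let $\phi$ be as above.
\begin{enumerate}
\item Assume drift $\phi$ and \eqref{eq:ld}, and let $K=b\ell/\delta$. There
is $L\in\Nat$, depending only on $\phi$ and $K$, such that for all $\eps$ and
$x$,
\[ h\Big(\frac{\psi(w(x))+K}{\eps}\Big)+L+1\in n_T^*(\eps,x). \]
\item For every $\eps$ and every $u$ with $\psi(u)>1$, some chain with drift
$\phi$ and $b=\ell=\delta=1$ has a state of weight $u$ whose least horizon is
at least $h\big((\psi(u)-1)/\eps\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $W$ from Lemma~\ref{lem:W}. All inequalities between functions are
on $D$. We use the following step. Let $0<R'<R$, and suppose that
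$R'q_n\le W$ and that $\phi(w)/W\ge(R-R')/R$ wherever $W<R$. Then
$Rq_{n+1}\le W$. This is clear where $W\ge R$, and elsewhere
\[ q_{n+1}=Qq_n\le(W-\phi(w))/R'\le W/R . \]

Suppose that $\phi$ is non-increasing. For $v>1$ the step applies with $R=v$
and $R'=\psi(v)$. Induction on $h(v)$ gives $vq_{h(v)}\le W$ for all $v>0$,
and we set $L=0$.

Suppose that $\phi$ is concave. Choose $v_0>1$ such that
$\phi(v)/(v+K)\le\phi(1)/(1+K)$ for all $v\ge v_0$, and let
$L=\lceil(v_0+K)/\phi(1)\rceil$. From $QW\le W-\phi(1)$ we get
$\phi(1)\sum_nq_n\le W$, hence $(v_0+K)q_L\le W$. For $v>v_0$, the step
applies with $R=v+K$ and $R'=\psi(v)+K$. To check this, take a state with
$W<R$. If $w>v$, then $\phi(w)/W\ge\phi(v)/R$ by monotonicity. If $w\le v$,
the concave function $u\mapsto\phi(u)-(u+K)\phi(v)/R$ is non-negative at $1$
and at $v$, hence at $w$. So $\phi(w)/W\ge\phi(w)/(w+K)\ge\phi(v)/R$.
Induction on $h(v)$ now gives $(v+K)q_{L+h(v)}\le W$ for all $v>0$.

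In both cases, $q_{1+L+h(v)}\le QW/v\le(\psi(w)+K)/v$. It remains to take
$v=(\psi(w(x))+K)/\eps$.

(2) Let $A=T$ consist of one absorbing state of weight $1$, and let $x$ have
weight $u$. Put $v=(\psi(u)-1)/\eps$ and $n=h(v)$. If $n\le1$, let $x$ move
straight to $T$. Otherwise, add a deterministic path
$y_0\to\dots\to y_{n-2}\to T$, where $y_i$ has weight $\psi^i(v)$, the $i$-th
iterate. The drift holds on this path, since $\psi^{n-1}(v)>1$. Let $x$ move
to $y_0$ with probability $\pi=\min(1,\eps v/(v-1))$, and otherwise to $T$.
Then $Pw(x)=1+\pi(v-1)\le\psi(u)$, and $q_{n-1}(x)=\pi>\eps$. \qed
\end{proof}

\begin{example}[Polynomial horizons]
Let $\phi(v)=cv^{1-1/\alpha}$ with $0<c<1$ and $\alpha>0$. As $v\to\infty$,
$v^{1/\alpha}-\psi(v)^{1/\alpha}\to c/\alpha$, so
$h(v)\sim(\alpha/c)v^{1/\alpha}$. The horizon is then in
$O((w(x)/\eps)^{1/\alpha})$. For a computable chain with a decidable target,
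$K$ is obtained from an exit set as in Theorem~\ref{thm:class}.
\end{example}

\subsection{$\nu$-pLCS with arbitrary bursts}

A $\nu$-pLCS~\cite{FFY} differs from a pLCS in its sending rules. Such a rule
draws a size $m$ from a law $\mu$ on $\Nat$ and appends a uniformly random
word of $\Sigma^m$ to a channel. In~\cite{FFY}, $\mu$ has finite mean. We now
allow any $\mu$.

A finite drift set need no longer exist. With one sending loop, the channel
length is a subcritical branching process with immigration. By Zerner's
criterion~\cite[Theorem~3]{Zer}, it is transient when
$\mu([e^t,\infty))\sim t^{-1/2}$. We use instead that a long channel contains
many random letters that have not yet influenced the run.

\begin{theorem}\label{thm:nu}
Consider a $\nu$-pLCS with an arbitrary law $\mu$, and an upward-closed
target $T$. There are $\ell\ge1$ and $\delta>0$ such that for all $\eps$ and
$x$,
\[
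 \Big\lceil\frac{\log(|x|+1)+\log(2/\eps)}{\log(1/\theta)}\Big\rceil
 +\ell\Big\lceil\frac{\log(2/\eps)}{\delta}\Big\rceil\in n_T^*(\eps,x).
\]
In particular, the chain is decisive with respect to $T$. Suppose moreover
that $\mu$ is computable, that its support is decidable, and that one can
decide whether the support meets $[v,\infty)$ for given $v$. Then $\ell$ and
$\delta$ can be computed from a basis of $T$.
\end{theorem}
\begin{proof}
We may assume $D\ne\emptyset$. The set $\Pred^*(T)$ is upward-closed. Let
$\mathcal B$ be the finite set of its minimal elements outside $T$. Every
configuration of $D$ dominates an element of $\mathcal B$. For each
$u\in\mathcal B$, fix a run $\pi_u$ from $u$ to $T$, with its losses, rules
and emitted words. Its length is at least $1$. For a channel $c$, let
$s_{u,c}$ be the content of $c$ in $u$, followed by all the words that
$\pi_u$ emits on $c$. Let $\ell$ bound the lengths of the runs $\pi_u$, and
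let $k\ge1$ bound the lengths of the words $s_{u,c}$.

Two configurations are in the same \emph{class} if they have the same control
state, the same channel lengths, and the same letters in the first $k$
positions of each channel. Classes are finite. Let $F$ be the union of the
classes disjoint from $D$, so that $\tau\le\tau_F$.

\smallskip\noindent\emph{Claim.} There is $\delta>0$ such that, if $X_0$ is
uniform on any class, then $\tau_F\le\ell$ with probability at least
$\delta$.

\smallskip
This is clear for a class disjoint from $D$. Otherwise the class contains
some $y\in D$, and we pick $u\in\mathcal B$ with $u\sqsubseteq y$. Call a
channel \emph{short} if its length in $y$ is at most $2k$, and \emph{long}
otherwise. We require that $X_0$ agree with $y$ on the short channels, and
that each long channel $c$ contain a copy of $s_{u,c}$ starting at position
$k+1$. This prescribes at most $k$ free letters per channel.

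From such an $X_0$ we follow $\pi_u$, with the same rules and emitted words.
In a short channel, the first loss phase also deletes everything outside a
fixed embedding of $u$. From then on, that channel agrees with $\pi_u$. In a
long channel $c$, the first loss phase deletes the first $k$ messages. Each
message of the copy of $s_{u,c}$ is lost exactly when $\pi_u$ loses its
original. We impose nothing on the messages behind the copy. After each phase,
the long channel thus consists of its current content in $\pi_u$, then the
letters that $\pi_u$ has yet to emit on $c$, then some other word. So every
reception of $\pi_u$ is enabled when it is needed.

Each step prescribes the fate of at most $2k$ messages per channel, one
enabled rule, and at most one emitted word, taken from a fixed finite set of
words of positive probability. The whole scenario therefore has probability
at least some $\delta>0$ that does not depend on the class. Let $z\in T$ be
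the last configuration of $\pi_u$. The scenario ends in the control state of
$z$, and each channel begins with its content in $z$, which has length at
most $k$. Every configuration in the final class dominates $z$, so this class
is contained in $T$, hence in $F$. This proves the claim.

\smallskip
Now start from any $x$. Call a message \emph{exposed} once it has occupied
one of the first $k$ positions of its channel, before or after a loss phase.
Let $\mathcal G_m$ be generated by the losses, rules and burst sizes of the
first $m$ steps, and by the letters of the messages exposed up to time $m$.
Enabled rules depend only on the control state and the heads of the channels.
We may therefore postpone drawing the letter of an emitted message until it
is exposed. Given $\mathcal G_m$, the unexposed emitted letters are thus
independent and uniform. Messages only move towards the head, so the exposed
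messages of $X_m$ are exactly those in the first $k$ positions.

Let $E_n$ be the event that no initial message remains at time $n$. Its
complement has probability at most $|x|\theta^n$. For $m\ge n$, the event
$E_n\cap\{\tau_F>m\}$ belongs to $\mathcal G_m$, since $F$ is a union of
classes. On this event, $X_m$ is conditionally uniform on its class. The
claim gives
\[
 \Prob_x(E_n,\ \tau_F>m+\ell)\le(1-\delta)\,\Prob_x(E_n,\ \tau_F>m).
\]
Hence $q_{n+i\ell}(x)\le|x|\theta^n+e^{-\delta i}$ for all $n$ and $i$. The
stated horizon makes each term at most $\eps/2$.

For the last assertion, $\Pred^*(T)$ depends only on the support of $\mu$.
The law with weights proportional to $2^{-m}$ on this support is computable
and has finite mean. With that law the system is an effective pWSTS, by
\cite[Theorem~5]{FFY}, so $\mathcal B$ is computable. The runs $\pi_u$ are
found by search. They determine $\ell$, $k$ and a rational lower bound on the
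probability of the scenario. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Under a geometric drift, fixing the horizon in advance costs only a bounded
number of extra steps at each state whose decay rate exceeds the drift rate.
For pLCS with regular targets such a horizon is computable, and a small
enough drift rate covers all configurations with unbounded least horizon. We
have also characterized computability of horizons under a given geometric
drift, treated concave and non-increasing sublinear drifts, and removed the
moment assumption on $\nu$-pLCS for upward-closed targets.

We leave two questions open. In Theorem~\ref{thm:plcs}, a suitable $\lambda$
is computed for each configuration, but we do not know whether one that suits
all of them can be computed. For $\nu$-pLCS with arbitrary bursts, we have
not determined the best coefficient of $\log(1/\eps)$.

\begin{thebibliography}{99}
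\bibitem{ABM} Abdulla, P.A., Ben Henda, N., Mayr, R.: Decisive Markov chains.
Log. Methods Comput. Sci. \textbf{3}(4) (2007)
\bibitem{ABMS} Abdulla, P.A., Ben Henda, N., Mayr, R., Sandberg, S.: Eager
Markov chains. In: ATVA 2006. Springer (2006)
\bibitem{AIM} Aspandiiarov, S., Iasnogorodski, R., Menshikov, M.:
Passage-time moments for nonnegative stochastic processes and an application
to reflected random walks in a quadrant. Ann. Probab. \textbf{24} (1996)
\bibitem{BBS} Baier, C., Bertrand, N., Schnoebelen, Ph.: On computing
fixpoints in well-structured regular model checking, with applications to
lossy channel systems. In: LPAR 2006. arXiv:cs/0606091
\bibitem{Bax} Baxendale, P.H.: Renewal theory and computable convergence
rates for geometrically ergodic Markov chains. Ann. Appl. Probab.
\textbf{15} (2005)
\bibitem{CV} Champagnat, N., Villemonais, D.: Quasi-stationary distributions
in reducible state spaces. arXiv:2201.10151 (2022)
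\bibitem{DFMS} Douc, R., Fort, G., Moulines, E., Soulier, P.: Practical drift
conditions for subgeometric rates of convergence. Ann. Appl. Probab.
\textbf{14}(3), 1353--1377 (2004)
\bibitem{FFFY} Faure, R., Finkel, A., Fougea, G., Ye, L.: Quantitative
coverability for probabilistic well-structured transition systems.
arXiv:2609.26312 (2026)
\bibitem{FFY} Faure, R., Finkel, A., Ye, L.: Quantitative reachability
properties beyond decisiveness. arXiv:2610.35308 (2026)
\bibitem{Fel} Feller, W.: An Introduction to Probability Theory and Its
Applications, vol.~I, 3rd edn. Wiley (1968)
\bibitem{FS} Flajolet, P., Sedgewick, R.: Analytic Combinatorics. Cambridge
University Press (2009)
\bibitem{HL} Herv\'e, L., Ledoux, J.: Approximating Markov chains and
$V$-geometric ergodicity via weak perturbation theory. arXiv:1309.2857 (2013)
\bibitem{IN} Iyer, P., Narasimha, M.: Probabilistic lossy channel systems.
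In: TAPSOFT 1997. Springer (1997)
\bibitem{LL} Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction.
Cambridge University Press (2010)
\bibitem{MT} Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic
Stability. Springer (1993)
\bibitem{Roth} Rothblum, U.G.: Algebraic eigenspaces of nonnegative matrices.
Linear Algebra Appl. \textbf{12} (1975)
\bibitem{VJ} Vere-Jones, D.: Geometric ergodicity in denumerable Markov
chains. Quart. J. Math. \textbf{13} (1962)
\bibitem{Zer} Zerner, M.P.W.: Recurrence and transience of contractive
autoregressive processes and related Markov chains. Electron. J. Probab.
\textbf{23} (2018). Theorem numbering as in arXiv:1608.01394
\end{thebibliography}
\end{document}
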